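# Identifying Treatment Representations for Instrumental Variable Regression with Dependent Nuisance Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrument-guided representation learning splits a high-dimensional treatment into an $r$-dimensional part $D$, which responds to the instruments, and a nuisance part $V$. Lin, Lan and Syrgkanis showed that a constrained least-squares program recovers $D$ up to a linear map. They assume a linear first stage, smoothness, bounded completeness, and independence of $V$ from the confounder $U$. We show that the role of this independence changes at dimension four. Suppose the instruments have a positive density, or the confounder has a Gaussian component. For $r\le3$, the same program recovers $D-\mathbb E[U\mid V]$ under arbitrary dependence, given four moments and with neither completeness nor smoothness. For every $r\ge4$ it can fail, even under completeness. One additional constraint on the learned representation restores identification in every dimension, including when the first stage is an unknown non-linear function. The excess loss then equals the squared recovery error, and the learned representation supports outcome-improving interventions.

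## 1 Introduction

Instrumental variable (IV) analysis of an unstructured treatment $X$, such as a text or an image, requires a low-dimensional summary that retains what the instruments $Z$ move. Lin, Lan and Syrgkanis [1] model the treatment as $X=f(D,V)$ with $D=AZ+U$. They learn an encoding whose residual on $Z$ is independent of $Z$ and as small as possible. Their main result [1, Theorem 4.5] states that this encoding is an invertible linear function of $D$.

That theorem requires the confounder $U$ to be independent of all the remaining features $V$ of the treatment. This is hard to defend in applications. If unobserved severity affects a patient's dose, it probably also affects the rest of the care plan. The theorem also requires bounded completeness, which fails even for uniform $U$, and a linear first stage.

We prove three results that address these restrictions.

1. Under a coverage condition, the program of [1] needs neither completeness nor smoothness. If $r\le3$, it does not need $U\perp\!\!\!\perp V$ either (Theorem 3.3).
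2. The bound $r\le3$ is sharp. For every $r\ge4$ there is a model with $\mathbb E[U\mid V]=0$ in which an optimal encoding is not even a function of $D$ (Theorem 3.4).
3. Requiring the learned residual and nuisance to be *jointly* independent of $Z$ removes this obstruction. It also identifies $r$ and an unknown non-linear first stage (Theorem 4.4), and it yields an improvement guarantee (Theorem 4.5).

The closest result besides [1] is that of Saengkyongam et al. [2]. They obtain affine identification with a linear first stage and no nuisance block. They assume Lipschitz differentiable maps and an analytic noise density with non-vanishing characteristic function. In econometrics, Matzkin [3] and Berry and Haile [4] identify smooth invertible systems without completeness, even with small instrument support in [4]. There, every latent coordinate has its own instrument. Chiappori, Komunjer and Kristensen [5] allow an unknown regression function for a scalar transformed response. The difficulty in our setting is the uninstrumented block $V$, which may carry arbitrary information about $U$.

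Our results also relate to non-linear ICA with auxiliary variables, where [6] assumes conditionally exponential-family latents. Yi et al. [7] recently unified many such results through likelihood ratios, for a fixed family of latent laws with common support. They leave the final rigidity argument to each model. We supply such an argument for location families with unknown noise and a dependent nuisance. Appendix A credits the techniques we use.

## 2 Problem Statement: Representations with Dependent Nuisance

**Structural Equation Model.** We observe $(Z,X,Y)$ generated by
$$
D=g(Z)+U,\qquad X=f(D,V),\qquad Y=h(D)+\eta(U,V,\epsilon),\qquad (U,V)\perp\!\!\!\perp Z. \tag{1}
$$
Here $Z\in\mathbb R^k$, $D\in\mathbb R^r$, $\mathbb EU=0$ and $\mathbb E\|U\|^2<\infty$. Nuisance variables and treatments take values in standard Borel spaces. The map $f$ is a Borel bijection onto the treatment space, with inverse $e=(e_D,e_V)$. The dependence between $U$ and $V$ is unrestricted. We write $S=g(Z)$ and $m=\mathrm{Leb}\otimes\mathrm{Law}(V)$.

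Adding a centered function of $V$ to both $D$ and $U$ can be absorbed into $f$. We therefore take as targets
$$
D^*=D-\mathbb E[U\mid V],\qquad U^*=U-\mathbb E[U\mid V].
$$
When $\mathbb E[U\mid V]=0$, and in particular in the setting of [1], we have $D^*=D$.

**Learned Representations.** A solution consists of Borel maps $\tilde e=(\tilde e_D,\tilde e_V)$, $\tilde f$ and $\tilde g$. Put $(\tilde D,\tilde V)=\tilde e(X)$ and $\tilde U=\tilde D-\tilde g(Z)\in\mathbb R^{\tilde r}$. The solution is

- *feasible* if $\tilde f(\tilde e(X))=X$ a.s., $\mathbb E\tilde U=0$, $\mathbb E\|\tilde U\|^2<\infty$ and $\tilde U\perp\!\!\!\perp Z$;
- *jointly feasible* if, in addition, $(\tilde U,\tilde V)\perp\!\!\!\perp Z$.

A solution is *optimal* in either class if it minimizes
$$
\mathbb E\|\tilde e_D(X)-\tilde g(Z)\|^2 \tag{2}
$$
among members of that class with the same $\tilde g$. Some such convention is needed because rescaling sends (2) to zero, and this is the only comparison used in the proof in [1]. A global minimizer under any normalization of $\tilde g$ is optimal in this sense. All our results concern the population problem.

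## 3 Identification with Dependent Nuisance: The Linear First Stage

In this section we keep the program of [1]. Thus $\tilde g(z)=\tilde Az$, where $\tilde A$ is an $r\times k$ matrix of full row rank, and solutions need only be feasible.

**Assumption 3.1 (Linear First Stage).** $g(z)=Az$ with $A$ of full row rank, and $Z$ has a density.

**Assumption 3.2 (Coverage).** Either the density of $AZ$ is positive almost everywhere, or $U=U_G+U_R$ with $U_G$ a non-degenerate Gaussian vector independent of $(U_R,V)$.

The second alternative allows instruments with arbitrarily small range. Recall that *bounded completeness* means that $\mathbb E[n(D)\mid Z]=0$ implies $n(D)=0$ a.s. for all bounded $n$.

**Theorem 3.3.** *Suppose Assumption 3.1 holds, together with one of the following:*

- *(a) $U\perp\!\!\!\perp V$ and bounded completeness;*
- *(b) $U\perp\!\!\!\perp V$ and Assumption 3.2;*
- *(c) $r\le3$, $\mathbb E\|U\|^4<\infty$ and Assumption 3.2.*

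*Then, for every feasible solution, $P=\tilde AA^+$ is invertible and*
$$
\mathbb E\|\tilde U\|^2\ge\mathbb E\|PU^*\|^2. \tag{3}
$$
*The solution is optimal if and only if $\tilde D=PD^*$ almost surely. In case (c), inequality (3) also holds for $r\ge4$.*

Case (a) is the theorem of [1] without its smoothness conditions. Case (b) removes completeness, and case (c) also removes independence. The dimension restriction in (c) is necessary.

**Theorem 3.4.** *For every $r\ge4$ there is a model (1) with $Z\sim N(0,I_r)$ and $A=I_r$ such that:*

- *$\mathbb E[U\mid V]=0$, $U$ has all moments, and its conditional densities given $V$ are positive;*
- *bounded completeness holds;*
- *some optimal feasible solution has $\tilde A=I_r$ and $\mathrm{Law}(\tilde U)=\mathrm{Law}(U)$, but $\tilde D$ is not a function of $D$.*

The threshold has the following source. Because the whole law of $\tilde U$ is invariant in $Z$, the loss of one coordinate can be localized in that coordinate's direction at no cost. The other $r-1$ directions require cutoffs with vanishing Dirichlet energy, and these exist exactly when $r-1\le2$. In higher dimensions, a James–Stein shift that depends on $V$ lowers the residual variance. The encoder can then add noise, in a way that restores the residual law exactly. The encoder we construct is Borel but not smooth.

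## 4 Identification with Dependent Nuisance: The Non-Linear First Stage

We now let $g$, $\tilde g$ and $\tilde r$ be unrestricted and work with jointly feasible solutions. Joint feasibility is weaker than the mutual independence of $\tilde U,\tilde V,Z$ that [1, Theorem 4.8] imposes for its improvement guarantee.

**Assumption 4.1 (Instrument Range).** The support of $S$ is the closure of a connected open set $\Omega\subseteq\mathbb R^r$, and $U$ has a conditional density $p(u\mid v)$ given $V$.

For a latent point $x=(d,v)$, let $L_x(s)=p(d-s\mid v)$. This is a probability density in $s$. Call a non-empty open set $O\subseteq\mathbb R^r$ *separating* if:

- **(S1)** For all $x,x'$ outside some $m$-null set, if $L_x$ and $L_{x'}$ are non-zero and proportional in $L^1(O)$, then $L_x=L_{x'}$ in $L^1(\mathbb R^r)$.
- **(S2)** The set $\operatorname{supp}p(\cdot\mid v)+O$ is connected for almost every $v$.

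Write $B_\delta$ for the open ball of radius $\delta$ at the origin.

**Assumption 4.2 (Separation).** Each point of $\Omega$ lies in a separating set $O$ with $O+B_\delta\subseteq\Omega$ for some $\delta>0$.

**Lemma 4.3.** *Under Assumption 4.1, each of the following implies Assumption 4.2:*

- *(a) $\Omega=\mathbb R^r$, with any $p$;*
- *(b) $p(\cdot\mid v)$ is real analytic on $\mathbb R^r$ for almost every $v$;*
- *(c) $U\perp\!\!\!\perp V$, and the density of $U$ is positive and strictly log-concave on an open convex set and zero elsewhere.*

**Theorem 4.4.** *Suppose Assumption 4.1 holds, and consider any jointly feasible solution.*

*(i) We have $\tilde r\ge r$. If $\tilde r=r$, then $\tilde g(Z)=Pg(Z)+c$ a.s. for an invertible matrix $P$ and a vector $c$.*

*(ii) If $\tilde r=r$ and Assumption 4.2 holds, then*
$$
\mathbb E\|\tilde U\|^2=\mathbb E\|PU^*\|^2+\mathbb E\|\tilde D-PD^*-c\|^2. \tag{4}
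$$
*Hence the solution is optimal if and only if $\tilde D=PD^*+c$ almost surely.*

So $r$ is the smallest dimension that admits a jointly feasible solution. By (4), a jointly feasible solution with excess loss $\varepsilon$ has mean squared recovery error exactly $\varepsilon$.

**Interventions.** As in [1], we shift the learned representation and decode:
$$
X_{\alpha u}=\tilde f(\tilde D+\alpha u,\tilde V),\qquad Y_{\alpha u}=h(e_D(X_{\alpha u}))+\eta(U,e_V(X_{\alpha u}),\epsilon).
$$
Without completeness, the IV moment equation need not determine $h$. We instead use the continuous version of the regression function $\tilde R(a)=\mathbb E[Y\mid\tilde g(Z)=a]$. Set $\tilde\theta=\mathbb E[\nabla\tilde R(\tilde g(Z))]$, extending the gradient continuously to the boundary of the support.

**Theorem 4.5.** *Consider an optimal solution in Theorem 4.4(ii). Assume that:*

- *$\Omega=\mathbb R^r$, or $p(\cdot\mid v)$ has full support for almost every $v$;*
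- *$h$ is $C^2$ with bounded Hessian, $\mathbb E\|D\|^2<\infty$, $\eta$ is integrable and $\epsilon\perp\!\!\!\perp(Z,U,V)$;*
- *$\mathbb E[U\mid V]=0$, or $\eta=\eta_1(U,\epsilon)+\eta_2(V,\epsilon)$ with integrable summands.*

*Then $\tilde\theta=P^{-\top}\mathbb E[\nabla h(D)]$, and for all $\alpha$ and $u$,*
$$
\mathbb E[Y_{\alpha u}-Y]=\mathbb E[h(D+\alpha P^{-1}u)-h(D)].
$$
*If $\tilde\theta\ne0$ and $u=\tilde\theta/\|\tilde\theta\|$, this equals $\alpha\|\tilde\theta\|+O(\alpha^2)$.*

## 5 Examples

**Uniform confounder.** Let $r=1$, and let $U$ be uniform on $[-1,1]$ and independent of $V$. Then $\mathbb E[\sin\pi D\mid Z]=0$, so completeness fails for every instrument. Theorem 3.3 still applies if $Z$ is Gaussian.

Now let $\Omega=(-a,a)$. An interval of length 2 is separating, because its intersection with $[d-1,d+1]$ determines $d$ whenever it has positive length. So Theorem 4.4(ii) applies if $a>1$. If $a<1$, flipping the sign of $D$ on $\{|D|<1-a\}$ preserves the law of $(Z,D,V)$, and identification fails. Thus Assumption 4.2 cannot be omitted, and it gives the exact threshold in this example.

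**Too many latent dimensions.** Let $X=(e^{iZ},Z)+W\in\mathbb C\times\mathbb R$, with $Z$ and $W$ independent standard Gaussians. By rotation invariance, $D=X_2$ and $V=e^{-iX_2}X_1$ satisfy (1) with $r=1$. The encoding $\tilde D=X$, with constant $\tilde V$, is also jointly feasible, and its first stage is a helix. So the affine conclusion of Theorem 4.4(i) requires $\tilde r=r$.

## A Further Related Work

**Estimation of a location parameter.** Viewed as an estimator of $S$, the target $D^*$ is Pitman's estimator [8], and inequality (3) is a form of its classical minimaxity. Our concern is the equality case. Section B.1 follows the characteristic-function approach to the convolution theorems of Boll and Hájek [9]. Section B.2 adapts Blyth's method, as used in [10], to a Bregman loss.

Berger [11] found the same threshold between dimensions three and four for the admissibility of the best invariant estimator of one coordinate. Inadmissibility does not give Theorem 3.4, because feasibility requires the entire error distribution to be the same at every parameter value.

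**Isometries.** Lemma C.1 is a local Mazur–Ulam statement. Its global version for translation-invariant metrics is a case of [12, Theorem 1.2]. We include a proof of the form we need and claim no novelty for it. Its first step is the argument of [13] for uniformly distributed measures. Its second step is a discrete version of Bochner's argument for harmonic maps.

## B Proofs for the Linear First Stage

Write $T=\tilde e_D\circ f$, and write $\sim$ for equality in law.

**Lemma B.1.** *Under Assumption 3.1, every feasible solution has $\tilde A=PA$ with $P=\tilde AA^+$ invertible. If Assumption 3.2 also holds, then*
$$
T(s+U,V)\sim Ps+\tilde U\quad\text{for Lebesgue-almost every }s\in\mathbb R^r. \tag{5}
$$

*Proof.* Let $G$ be the set of $z$ with $T(Az+U,V)\sim\tilde Az+\tilde U$. Then $Z\in G$ a.s., so $G$ has positive Lebesgue measure. By Steinhaus's theorem, $G-G$ contains a ball around zero. If $z,z'\in G$ and $Az=Az'$, taking means gives $\tilde Az=\tilde Az'$. Hence $\ker A\subseteq\ker\tilde A$ and $\tilde A=PA$. The matrix $P$ is invertible because $\tilde A$ has rank $r$.

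The relation in (5) now holds for $\mathrm{Law}(AZ)$-almost every $s$. This settles the first alternative of Assumption 3.2. Under the second, $s\mapsto\mathbb Ee^{it^\top T(s+U,V)}$ is the convolution of a bounded function with a Gaussian density, so it is real analytic. It agrees with $e^{it^\top Ps}\,\mathbb Ee^{it^\top\tilde U}$ on a set of positive measure, and therefore everywhere. ∎

If $T$ is continuous, as in [1], then $G$ is closed. It then suffices for the first claim that the support of $Z$ has an interior point. Case (a) uses the density of $Z$ nowhere else, so it covers the hypotheses of [1].

**Normalization.** Once we know that $\tilde g(Z)=PS+c$, we may rename $(PS+c,\,PU^*,\,PD^*+c)$ as $(S,U,D)$ and absorb this change of variables into $f$. The hypotheses of Theorems 3.3 and 4.4 are preserved. We may thus assume $P=I$, $c=0$ and $\mathbb E[U\mid V]=0$.

The encoding $(D,V)$ is then jointly feasible, with the given $\tilde g$ and loss $\mathbb E\|U\|^2$. For Theorem 3.3, it remains to prove (3) and to show that equality forces $\tilde D=D$. Since $S$ has a density, $\mathrm{Law}(D,V)\ll m$.

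### B.1 Proof of Theorem 3.3(a) and (b)

Let $\varphi,\tilde\varphi$ be the characteristic functions of $U,\tilde U$. The ratio $\rho=\tilde\varphi/\varphi$ is $C^2$ near zero. Both vectors are centered, so
$$
-\operatorname{tr}\nabla^2\rho(0)=\mathbb E\|\tilde U\|^2-\mathbb E\|U\|^2=:\mathcal E.
$$
Any random vector whose characteristic function equals $\rho$ near zero therefore has second moment $\mathcal E$.

Put $\xi(d,v)=T(d,v)-d$. For small $t$, define the bounded function
$$
n_t(d)=e^{it^\top d}\big(\mathbb Ee^{it^\top\xi(d,V)}-\rho(t)\big).
$$
Because $U\perp\!\!\!\perp V$,
$$
\mathbb E\,n_t(s+U)=\mathbb Ee^{it^\top T(s+U,V)}-e^{it^\top s}\tilde\varphi(t). \tag{6}
$$

*Case (a).* Feasibility and (6) give $\mathbb E[n_t(D)\mid Z]=0$, so $n_t(D)=0$ a.s. Hence $\tilde D-D$ has characteristic function $\rho$ near zero, and $\mathbb E\|\tilde D-D\|^2=\mathcal E$.

*Case (b).* By (5), the expression (6) vanishes for almost every $s$. Let $\mu=\mathrm{Law}(U)$. Take a Schwartz function $\chi$ with $\hat\chi=1$ on $B_1$, and put $\chi_R=R^{-r}\chi(\cdot/R)$. For large $R$, the function $a=\chi_R-\chi_R*\mu$ satisfies
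$$
\|a\|_1\le\mathbb E\|\chi-\chi(\cdot-U/R)\|_1<1.
$$
Suppose $F\in L^1$ has $\hat F$ supported in $B_{1/R}$. On that ball $1-\hat a=\hat\mu$, so $b=\sum_{j\ge0}F*a^{*j}\in L^1$ satisfies $b*\mu=F$. Therefore
$$
\int Fn_t=\int b(s)\,\mathbb E\,n_t(s+U)\,ds=0.
$$

Choose a strictly positive probability density $w$ with $\hat w$ supported in $B_{1/(2R)}$. For example, convolve the squared modulus of a suitably band-limited Schwartz function with a Gaussian, and normalize. Taking $F(d)=w(d)e^{-it^\top d}$ gives $\int w(d)\,\mathbb Ee^{it^\top\xi(d,V)}\,\mathrm dd=\rho(t)$ for small $t$. Consequently
$$
\int w(d)\,\mathbb E\|\xi(d,V)\|^2\,\mathrm dd=\mathcal E.
$$
So $\mathcal E\ge0$, and $\mathcal E=0$ forces $\xi=0$ $m$-almost everywhere. ∎

### B.2 Proof of Theorem 3.3(c)

We show that $\mathbb E\tilde U_1^2\ge\mathbb EU_1^2$ for every $r$, and that for $r\le3$ equality forces $T_1(d,v)=d_1$ $m$-a.e. The same argument applies to each coordinate, which proves the theorem.

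*Step 1: a localized loss.* Fix a smooth $\Phi:\mathbb R\to\mathbb R$ with $\Phi''>0$ and $\int\Phi''=2$. Let
$$
\mathcal B(a,t)=\Phi(a)-\Phi(t)-\Phi'(t)(a-t).
$$
This function is non-negative and vanishes only when $a=t$. For any $u\in\mathbb R$ and any integrable random variable $\sigma$,
$$
\int\mathcal B(a,a+u)\,da=u^2,\qquad \mathbb E\mathcal B(\sigma,t)=\mathbb E\mathcal B(\sigma,\mathbb E\sigma)+\mathcal B(\mathbb E\sigma,t). \tag{7}
$$
The first identity follows from Taylor's formula with integral remainder, and the second by expanding both sides.

Write $s=(s_1,s')$, and likewise for $d$ and $U$. Let $w:\mathbb R^{r-1}\to[0,1]$ be Lipschitz with compact support. For $r=1$, take $w=1$, with $\|w\|_2=1$ and $\|\nabla w\|_2=0$. For a real Borel function $F(d,v)$, define
$$
\begin{aligned}
\mathcal R(F)&=\int w(s')^2\,\mathbb E\mathcal B\big(s_1,F(s+U,V)\big)\,ds\\
&=\int\mathbb E\big[w(d'-U')^2\,\mathcal B(d_1-U_1,F(d,v))\mid V=v\big]\,dm.
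\end{aligned}
$$
The two forms agree by Tonelli's theorem and the substitution $d=s+U$. By (5) and (7),
$$
\mathcal R(T_1)=\|w\|_2^2\,\mathbb E\tilde U_1^2,\qquad\mathcal R(d_1)=\|w\|_2^2\,\mathbb EU_1^2.
$$

Set $\omega=w(d'-U')$, $W=\mathbb E[\omega^2\mid v]$ and $b=\mathbb E[U_1\omega^2\mid v]/W$, with $b=0$ where $W=0$. Both $W$ and $b$ depend only on $(d',v)$. Apply the second identity in (7) to the conditional law of $d_1-U_1$ reweighted by $\omega^2$. This gives
$$
\mathcal R(F)=\mathcal R(d_1-b)+\int W\,\mathcal B(d_1-b,F)\,dm.
$$
Subtract the case $F=d_1$ from the case $F=T_1$, and use the first identity in (7):
$$
\int W\,\mathcal B(d_1-b,T_1)\,dm=\|w\|_2^2\big(\mathbb E\tilde U_1^2-\mathbb EU_1^2\big)+I(w), \tag{8}
$$
where $I(w)=\mathbb E\int(Wb^2)(d',V)\,\mathrm dd'$.

*Step 2: the cost of the cutoff.* Let $\bar\omega=\mathbb E[\omega\mid v]$. Since $\mathbb E[U_1\mid v]=0$, the Cauchy–Schwarz inequality gives
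$$
(Wb)^2=\mathbb E\big[U_1(\omega-\bar\omega)(\omega+\bar\omega)\mid v\big]^2\le4W\,\mathbb E\big[U_1^2(\omega-\bar\omega)^2\mid v\big].
$$
Let $\hat U$ be a conditionally independent copy of $U$ given $V$. Jensen's inequality and the bound $\|w(\cdot-y)-w\|_2\le\|y\|\,\|\nabla w\|_2$ yield
$$
I(w)\le4\,\mathbb E\big[U_1^2\|U-\hat U\|^2\big]\,\|\nabla w\|_2^2\le16\,\mathbb E\|U\|^4\,\|\nabla w\|_2^2. \tag{9}
$$

*Step 3: removing the cutoff.* Dilating a fixed $w\neq0$ sends $\|\nabla w\|_2/\|w\|_2$ to zero. The left side of (8) is non-negative, so (9) gives $\mathbb E\tilde U_1^2\ge\mathbb EU_1^2$ for every $r$.

Suppose equality holds. For $r\in\{2,3\}$, take
$$
w_n(y)=\min\{1,\,(2-\log\|y\|/\log n)_+\},
$$
and for $r=1$ take $w_n=1$. Then $w_n\to1$ pointwise and $\|\nabla w_n\|_2^2=O(1/\log n)$. By dominated convergence, $W_n\to1$ and $b_n\to0$ $m$-a.e. Fatou's lemma, with (8) and (9), gives $\int\mathcal B(d_1,T_1)\,dm=0$. Hence $T_1=d_1$ $m$-a.e. ∎

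### B.3 Proof of Theorem 3.4

We first construct finitely many pairs $(\nu_a,K_a)$. Each $\nu_a$ is an even, compactly supported, finite *signed* measure of total mass one. Each $K_a$ is a Markov kernel on $\mathbb R^r$. They will satisfy
$$
\sum_a\int\nu_a(dy)\,K_a(s+y,\,s+E)=\sum_a\nu_a(E) \tag{10}
$$
for every $s$ and every Borel set $E$. The *change* due to a pair is its term on the left minus its term on the right. We write its density in the variable $u$, and put $t=s+u$. The last step turns the signed measures into probability densities.

*Step 1: ingredients.* Let $\ell$ be a smooth, even, compactly supported probability density with $\hat\ell>0$. One may take a multiple of $(\ell_0*\ell_0)(u)\,e^{-\|u\|^2}$ for an even non-negative bump $\ell_0$.

Let $\phi$ be the probability density with characteristic function $1/(1+\|\cdot\|^2)$. It is a mixture of centered Gaussians with exponentially distributed variance. So it is even, has all moments, and is bounded away from zero on compact sets. With $\Delta$ the Laplacian, $(\ell-\Delta\ell)*\phi=\ell$.

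For a small $\tau\in(0,1)$, define functions of $t\in\mathbb R^r$ by
$$
\varrho=\frac1{\tau^{-2}+\|t\|^2},\qquad b=\varrho\,t,\qquad\beta=(r-1)\varrho-2\|b\|^2,\qquad\lambda=\tau^2\beta.
$$
Then $\|b\|^2\le\varrho\le\tau^2$ and $\nabla b=\varrho I-2bb^\top$. The hypothesis $r\ge4$ enters only through
$$
\beta\ge(r-3)\varrho\ge\varrho. \tag{11}
$$

Let $c_{ij}=\mathbf 1_{i=j}\,b-b_i\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. Evaluating $b,c_{ij},\beta$ at $t$ and $\ell$ at $u$, direct computation gives
$$
\sum_{i,j}c_{ij}^\top\nabla\partial_i\partial_j\ell=0,\qquad\sum_{i,j}(\operatorname{div}c_{ij})\,\partial_i\partial_j\ell=\beta\,\Delta\ell+2\,b^\top\nabla^2\ell\,b. \tag{12}
$$

Below, $\mathrm{Err}$ denotes any function bounded in absolute value by $C\tau^3\varrho(t)\mathbf 1_{\mathcal K}(u)$. The constant $C$ and the compact set $\mathcal K$ depend only on $r$ and $\ell$.

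*Step 2: deterministic shifts.* We use two families of densities $\nu$ with vector fields $\zeta$, taking both signs in each:

1. $\nu=\ell\pm\partial_i\partial_j\ell$ and $\zeta=\pm\tau^2c_{ij}$, with matching signs, for $1\le i,j\le r$;
2. $\nu=\ell$ and $\zeta=\pm2\tau b$.

For small $\tau$ we have $\|\nabla\zeta\|\le1/2$, so $t\mapsto t-\zeta(t)$ is a diffeomorphism. The kernel sends $d$ to the unique $t$ with $t-\zeta(t)=d$. The change has density
$$
\begin{aligned}
&\nu(u-\zeta(t))\det(I-\nabla\zeta(t))-\nu(u)\\
&\quad=-\zeta^\top\nabla\nu-\nu\operatorname{div}\zeta+\tfrac12\zeta^\top\nabla^2\nu\,\zeta+O\big(\|\zeta\|^3+\|\zeta\|\|\nabla\zeta\|+\|\nabla\zeta\|^2\big).
\end{aligned}
$$
In both families $\|\zeta\|\le C\tau\varrho^{1/2}$ and $\|\nabla\zeta\|\le C\tau\varrho$. Since $\varrho^{1/2}\le\tau$, the remainder is $\mathrm{Err}$.

In the first family, the quadratic term is also $\mathrm{Err}$. By (12), the linear terms sum to $-2\lambda\Delta\ell-4\tau^2b^\top\nabla^2\ell\,b$. In the second family, the linear terms cancel and the quadratic terms sum to $4\tau^2b^\top\nabla^2\ell\,b$. The total change so far therefore has density
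$$
-2\lambda(t)\Delta\ell(u)+\mathrm{Err}. \tag{13}
$$

*Step 3: two jump kernels.* Let $\bar\lambda=\lambda*\phi$, which lies in $[0,1]$ for small $\tau$. We have $\|\nabla\beta\|\le C\varrho^{3/2}\le C\tau\varrho$ and $\varrho(t+y)\le2(1+\|y\|^2)\varrho(t)$. Since $\phi$ has all moments, it follows that $|\bar\lambda-\lambda|\le C\tau^3\varrho$.

The next pair is
$$
\nu=2(\ell-\Delta\ell)-\delta_0,\qquad K(d,\mathrm dt)=(1-\bar\lambda(d))\,\delta_d(\mathrm dt)+\lambda(t)\phi(t-d)\,\mathrm dt.
$$
Because $\nu*\phi=2\ell-\phi$, its change consists of the atom $\bar\lambda(s)\delta_0$ and the density
$$
-2\bar\lambda(t)(\ell-\Delta\ell)(u)+\lambda(t)(2\ell-\phi)(u)=2\lambda(t)\Delta\ell(u)-\lambda(t)\phi(u)+\mathrm{Err}.
$$
Adding (13), the total change is exactly $\bar\lambda(s)\delta_0-\omega(s,s+u)\,du$, for a Borel function
$$
\omega(s,t)=\lambda(t)\phi(t-s)+\mathrm{Err}.
$$
By (11), $\lambda\ge\tau^2\varrho$. Hence $\omega\ge0$ everywhere once $C\tau\le\inf_{\mathcal K}\phi$. Markov kernels preserve total mass, so $\int\omega(s,t)\,dt=\bar\lambda(s)$. We may therefore take as the final pair
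$$
\nu=\delta_0,\qquad K(d,\mathrm dt)=(1-\bar\lambda(d))\,\delta_d(\mathrm dt)+\omega(d,t)\,\mathrm dt.
$$
Its change cancels the previous total exactly, which proves (10).

*Step 4: the model.* Let $\chi(u)\propto e^{-\|u\|_1/M}$ be a probability density. As $M\to\infty$, the ratio $\chi(u-y)/\chi(u)$ tends to one uniformly over all $u$ and bounded $y$. So for large $M$, every $p_a=\nu_a*\chi$ is a positive probability density, with mean zero and all moments. Replace $(s,E)$ by $(s+y',E-y')$ in (10) and integrate against $\chi(y')\,dy'$. This shows that (10) holds with $p_a$ in place of $\nu_a$.

Let $J$ be uniform on the index set, and let $U$ have density $p_J$ given $J$. Let $Q$ be uniform on $[0,1]$ and independent of $(J,U)$. Put $V=(J,Q)$, $D=Z+U$ and $X=(D,V)$, with $Z\sim N(0,I_r)$ independent of the rest. Choose a Borel map $T$ such that $T(d,a,Q)$ has law $K_a(d,\cdot)$, and set $\tilde D=T(D,J,Q)$ and $\tilde V=X$.

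By (10), $\tilde D-Z$ is independent of $Z$ and has the law of $U$. The solution is thus feasible, and it is optimal by (3). Given $D=d\ne0$, the two indices of the second family each have positive probability, and they send $d$ to different points. So $\tilde D$ is not a function of $D$.

Finally, the Fourier transform of the density of $U$ is a positive multiple of $\hat\chi\,\hat\ell\,(r^2+2+\|\cdot\|^2)$, which never vanishes. By Wiener's Tauberian theorem, the translates of this density span a dense subspace of $L^1$. Since $Z$ has a positive density, bounded completeness follows. ∎

## C Proofs for the Non-Linear First Stage

Let $\Lambda_s=\mathrm{Law}(s+U,V)$ and $\tilde\Lambda_a=\mathrm{Law}(a+\tilde U,\tilde V)$. Put $q=\tilde e\circ f$ and $\psi=e\circ\tilde f$. Translation is continuous in $L^1$, so $s\mapsto\Lambda_s$ is continuous in total variation (TV). We also use the following fact.

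**(F)** If $\tilde\Lambda_{a_n}$ converges in TV, then $a_n$ converges to some $a$, and the limit is $\tilde\Lambda_a$. The same holds for $\Lambda$.

Indeed, tightness of the first marginals makes $(a_n)$ bounded. Along a subsequence with $a_n\to a$, test against products of a bounded continuous function of the first coordinate and an indicator in the second. This identifies the limit as $\tilde\Lambda_a$. The mean of its first marginal determines $a$, so the whole sequence converges.

**Proof of Theorem 4.4(i).** By joint feasibility, for almost every $z$ we have $q_\#\Lambda_{g(z)}=\tilde\Lambda_{\tilde g(z)}$, and $\psi\circ q=\mathrm{id}$ holds $\Lambda_{g(z)}$-a.s. The corresponding values $g(z)$ are dense in $\bar\Omega$. By TV continuity and (F), there is a continuous map $\gamma:\bar\Omega\to\mathbb R^{\tilde r}$ such that $\tilde g(Z)=\gamma(S)$ a.s. and
$$
q_\#\Lambda_s=\tilde\Lambda_{\gamma(s)},\qquad\psi\circ q=\mathrm{id}\quad\Lambda_s\text{-a.s.},\qquad\text{for all }s\in\bar\Omega. \tag{14}
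$$
In particular, $\psi_\#\tilde\Lambda_{\gamma(s)}=\Lambda_s$.

Define $N(t)=\|\Lambda_t-\Lambda_0\|_{\rm TV}$, and define $\tilde N$ likewise. Pushforwards contract TV. Applying this to both $q$ and $\psi$ gives
$$
\tilde N(\gamma(s)-\gamma(s'))=N(s-s'). \tag{15}
$$
So $\gamma$ is injective, and invariance of domain gives $\tilde r\ge r$.

If $\tilde r=r$, invariance of domain also makes $\gamma$ a homeomorphism of $\Omega$ onto an open set. By (15), $\tilde N$ is then continuous at zero, and hence everywhere by the triangle inequality. Together with (F), this verifies the hypotheses of Lemma C.1. Therefore $\gamma(s)=Ps+c$ on $\Omega$, and on $\bar\Omega$ by continuity. ∎

**Proof of Theorem 4.4(ii).** Normalize as in Appendix B, so that $\gamma$ is the identity and $\mathbb E[U\mid V]=0$. Let $\tilde m=\mathrm{Leb}\otimes\mathrm{Law}(\tilde V)$. We have $\int\tilde\Lambda_a(E)\,da=\tilde m(E)$, and the integrand is continuous in $a$. Hence $\tilde\Lambda_0\ll\tilde m$. Let $\tilde p(\cdot\mid\tilde v)$ be its conditional density.

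For $y=(\tilde d,\tilde v)$, put $\tilde L_y(s)=\tilde p(\tilde d-s\mid\tilde v)$. We write $y+t$ and $x+t$ for shifts of the first coordinate. With $(d,v)=\psi(y)$, define
$$
\xi(y)=\tilde d-d,\qquad H_y(u)=L_{\psi(y)}(\tilde d-u)=p(u-\xi(y)\mid v).
$$
Thus $H_y$ is a probability density with mean $\xi(y)$. For an open set $O$, let $E_O=\{y:\int_O\tilde L_y>0\}$.

*Step 1: the likelihoods agree on $\Omega$.* Let $w$ be a bounded probability density that is positive exactly on $\Omega$. Draw $s$ from $w$, draw $y$ from $\tilde\Lambda_s$, and put $x=\psi(y)$. By (14), $x$ has conditional law $\Lambda_s$, and $y=q(x)$ a.s. So the posterior laws of $s$ given $x$ and given $y$ coincide. The law of $y$ is equivalent to $\tilde m$ restricted to $E_\Omega$. By Bayes' formula, for $\tilde m$-a.e. $y\in E_\Omega$,
$$
\tilde L_y=\kappa(y)\,L_{\psi(y)}\quad\text{a.e. on }\Omega,\qquad0<\kappa(y)<\infty. \tag{16}
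$$
Also $\mathrm{Law}(x)\ll m$. So for any given $m$-null set, $\psi(y)$ lies outside it for almost every $y\in E_\Omega$.

*Step 2: $H_y$ is locally constant in $\tilde d$.* Fix a separating set $O$ with $O+B_\delta\subseteq\Omega$, and fix $t\in B_\delta$. For almost every $y$ with $y,y+t\in E_O$, two applications of (16) give, for almost every $s\in O$,
$$
L_{\psi(y+t)}(s)\ \propto\ \tilde L_{y+t}(s)=\tilde L_y(s-t)\ \propto\ L_{\psi(y)}(s-t)=L_{\psi(y)+t}(s).
$$
These functions are non-zero on $O$. By Step 1 and the shift invariance of $m$ and $\tilde m$, the points $\psi(y+t)$ and $\psi(y)+t$ avoid the null set in (S1) for almost every such $y$. Hence $L_{\psi(y+t)}=L_{\psi(y)+t}$, which says that $H_{y+t}=H_y$.

Now fix a typical $\tilde v$ and abbreviate $\tilde p=\tilde p(\cdot\mid\tilde v)$. The $\tilde v$-section of $E_O$ is the open set $G=\operatorname{supp}\tilde p+O$. By Fubini's theorem, $H_{(a,\tilde v)}=H_{(a',\tilde v)}$ for almost every pair $a,a'\in G$ with $\|a-a'\|<\delta$. So on each connected component $C$ of $G$, $H_{(a,\tilde v)}$ equals a single density $\pi_C$ for almost every $a$. By (S2), the set $G_C=\operatorname{supp}\pi_C+O$ is connected.

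*Step 3: each component carries a whole copy of $\pi_C$.* For almost every $a\in C$, equation (16) reads $\tilde p=\kappa(a,\tilde v)\pi_C$ a.e. on $a-\Omega$. Suppose two such points $a,a'$ are at distance less than $\delta$. Then $a-\Omega$ and $a'-\Omega$ both contain $a-O$, which has positive $\tilde p$-mass. So their constants agree. These points are dense in the connected set $C$, and $\Omega$ is open. Hence there is a single $\kappa_C>0$ with
$$
\tilde p=\kappa_C\,\pi_C\quad\text{a.e. on }C-\Omega. \tag{17}
$$

For $a\in C+B_\delta$ we have $a-O\subseteq C-\Omega$. By (17), $G$ and $G_C$ therefore agree inside $C+B_\delta$. It follows that $C$ is a non-empty, open and relatively closed subset of $G_C$. Thus $C=G_C$.

*Step 4: orthogonality.* Let $s\in O$. Under $\tilde\Lambda_s$ and given $\tilde v$, the coordinate $\tilde d$ has density $\tilde p(\cdot-s)$, which is concentrated on $G$. On $C$ this density equals $\kappa_C\pi_C(\cdot-s)$, by (17). All the mass of $\pi_C(\cdot-s)$ lies in $G_C=C$. Moreover, $\xi$ equals the mean $b_C$ of $\pi_C$ a.e. on $C$. So the conditional law of $(\tilde d-s,\xi)$ is
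$$
\sum_C\kappa_C\;\pi_C(u)\,du\otimes\delta_{b_C}.
$$
This law does not depend on $s\in O$. Under it, the conditional mean of the first entry given the second is the second.

The law of $(\tilde d-s,\xi)$ under $\tilde\Lambda_s$ is therefore locally constant on $\Omega$. It is weakly continuous in $s$, because $\tilde\Lambda_s$ is TV continuous. Hence it is constant on $\bar\Omega$.

With $\Xi=\tilde D-D$, we conclude that $\mathbb E[\tilde U\mid\Xi]=\Xi$. Thus $\Xi$ is square integrable and orthogonal to $U=\tilde U-\Xi$, which is (4). The encoding $(D,V)$ makes the last term of (4) vanish, and the characterization of optimality follows. ∎

### C.1 Proof of the Improvement Guarantee

**Proof of Theorem 4.5.** We begin in the normalized coordinates above. We claim that
$$
\psi_\#\tilde\Lambda_s=\Lambda_s\quad\text{and}\quad\xi=0\ \ \tilde\Lambda_s\text{-a.s.},\qquad\text{for every }s\in\mathbb R^r. \tag{18}
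$$
If $\Omega=\mathbb R^r$, this follows from (14), Step 4 and optimality.

Otherwise each $p(\cdot\mid v)$ has full support. Step 3 then gives $C=\mathbb R^r$ and $\tilde p=\pi_C$. So $\tilde L_y=L_{\psi(y)}$ for $\tilde m$-a.e. $y$. Also $\xi$ is a.e. a function of $\tilde v$ alone, and this function vanishes by optimality.

By Step 1, $\psi$ carries $(\int w\tilde L_y)\,\tilde m(dy)$ to $(\int wL_x)\,m(dx)$. Both weights are positive a.e. and correspond under $\psi$, so $\psi_\#\tilde m=m$. Hence $\psi$ carries $\int w'(s)\tilde\Lambda_s\,ds$ to $\int w'(s)\Lambda_s\,ds$ for every bounded density $w'$ on $\mathbb R^r$. TV continuity now gives (18).

Given $S=s$, the point $y=(\tilde D+\alpha u,\tilde V)$ has law $\tilde\Lambda_{s+\alpha u}$. By (18), $\psi(y)$ has law $\Lambda_{s+\alpha u}$, and its first coordinate is $s+\alpha u+U$ a.s. Therefore $(U,\psi(y))\sim(U,(D+\alpha u,V))$. In the original coordinates, this reads
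$$
(U^*,X_{\alpha u})\sim\big(U^*,f(D+\alpha P^{-1}u,V)\big).
$$

Both sides are independent of $\epsilon$. If $\mathbb E[U\mid V]=0$, then $U=U^*$, so the intervention preserves the mean of $\eta$. If $\eta$ is additive, then $\eta_1$ is unchanged, and the mean of $\eta_2$ is preserved because $e_V(X_{\alpha u})\sim V$. This proves the formula for $\mathbb E[Y_{\alpha u}-Y]$.

Finally, $\tilde R(Ps+c)=\mathbb Eh(s+U)+\mathbb E\eta$. Differentiating under the expectation and averaging over $S$ gives $\tilde\theta=P^{-\top}\mathbb E[\nabla h(D)]$. Taylor's theorem gives the last claim. ∎

### C.2 Auxiliary Lemmas

**Lemma C.1.** *Let $N,\tilde N:\mathbb R^r\to[0,\infty)$ be continuous and even. Suppose each tends to zero along a sequence exactly when that sequence tends to zero. Let $\gamma$ be a homeomorphism from a connected open set $\Omega\subseteq\mathbb R^r$ onto an open subset of $\mathbb R^r$, satisfying (15). Then $\gamma$ is the restriction of an invertible affine map.*

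*Proof.* The sets $M_\varepsilon=\{N<\varepsilon\}$ and $\tilde M_\varepsilon=\{\tilde N<\varepsilon\}$ are symmetric open neighborhoods of zero whose diameters tend to zero. For any compact $K\subset\Omega$ and all small $\varepsilon$, equation (15) gives
$$
\gamma(s+M_\varepsilon)=\gamma(s)+\tilde M_\varepsilon\qquad(s\in K). \tag{19}
$$
Define the Radon measure $\nu(E)=\mathrm{Leb}(\gamma(E))$ on $\Omega$. For $F\in C_c(\Omega)$, equation (19) and Fubini's theorem give
$$
\frac{\mathrm{Leb}(\tilde M_\varepsilon)}{\mathrm{Leb}(M_\varepsilon)}\int F=\int\Big(\frac1{\mathrm{Leb}(M_\varepsilon)}\int_{y+M_\varepsilon}F\Big)\nu(dy)\longrightarrow\int F\,d\nu .
$$
So $\nu$ is a positive constant multiple of Lebesgue measure.

Fix $s_0\in\Omega$ and a closed ball $K\subset\Omega$ centered at $s_0$. Take $\varepsilon$ so small that (19) holds, $\tilde M_\varepsilon$ is bounded, and $s_0+M_\varepsilon\subset K$. Let $\zeta,\zeta'$ be independent and uniform on $M_\varepsilon$. For every $s\in K$, the increment $\gamma(s+\zeta)-\gamma(s)$ is uniform on $\tilde M_\varepsilon$. It therefore has mean zero, and its second moment does not depend on $s$.

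Put
$$
a=\gamma(s_0+\zeta)-\gamma(s_0),\qquad b=\gamma(s_0+\zeta'+\zeta)-\gamma(s_0+\zeta').
$$
Then $\mathbb E\|a\|^2=\mathbb E\|b\|^2$ and $\mathbb E[b\mid\zeta]=a$, so $a=b$ a.s. By continuity, $y\mapsto\gamma(s_0+y)-\gamma(s_0)$ is additive near zero, and hence linear near zero. Thus $\gamma$ is locally affine. It is affine because $\Omega$ is connected, and invertible because it is injective. ∎

**Proof of Lemma 4.3.** In case (a), take $O=\mathbb R^r$. Proportional probability densities are equal, which gives (S1), and (S2) is immediate.

In the other two cases, we show that every ball $O$ is separating. The supports are convex, so (S2) holds. In case (b), proportionality on $O$ extends to $\mathbb R^r$ by analyticity, which gives (S1).

In case (c), suppose that $p(d-\cdot)$ and $p(d+t-\cdot)$ are non-zero and proportional on $O$. Then $\log p(u+t)-\log p(u)$ is constant on a non-empty open set. If $t\ne0$, strict concavity makes this function strictly decreasing in the direction $t$. Hence $t=0$, which gives (S1). ∎
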